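# Off-Policy Evaluation from Logged Bandit Feedback: Sharp Dimension Thresholds for Error Reduction via Surrogate Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse Propensity Scoring (IPS) becomes more accurate when the logging policy is replaced by a surrogate fitted to the logs. Xie et al. quantified this gain for a maximum likelihood surrogate with $d$ parameters and $n$ samples. Their remainder, of order $(d/n)^{3/2}$ in their logistic example, is negligible when $d=o(n^{1/3})$. Later bias corrections reach $d\approx n^{2/3}$. We determine how far the gain extends when the logging policy is an unknown member of a general class with $s$ derivatives. We construct an estimator that attains the full gain whenever $d=o(n^{s/(s+1)})$. We show that beyond this order no estimator can match IPS, and that the minimax mean squared error has order $1/n+(d/n)^{s+1}$. For weights computed from the action-context pairs alone, the threshold is $n^{(s-1)/s}$, so using the rewards is worth exactly one derivative. For analytic classes, such weights attain the full gain whenever $d=o(n)$, with a remainder of the optimal order $d/n^2$. None of these thresholds carries a logarithmic factor.

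# 1 Introduction

Off-policy evaluation estimates the value of a target policy from logs collected under another policy. IPS does so by dividing each reward by the probability of the logged action. Dividing by an estimated probability can be more accurate than dividing by the true one [7, 8]. Xie et al. [18] gave a nonasymptotic form of this effect for their Maximum Likelihood IPS (MLIPS) estimator. MLIPS uses only the class of the logging policy, so it also applies when the propensities were not recorded.

Logging policies often have many parameters. The fitted surrogate then introduces a bias that can outweigh the reduction in variance. We ask for which dimensions the reduction can be kept without knowing the logging policy.

In this paper we answer this question with matching upper and lower bounds. We first replace the plug-in inverse propensities by weights whose bias has order $(d/n)^{s/2}$. The constants are controlled as $s$ grows, which gives the range $d=o(n)$ for analytic classes. For fixed $s$, no choice of weights improves this order. However, the remaining bias is close to a known family of functions with $O(d)$ parameters. Calibrating a reward model against that family gains another factor $\sqrt{d/n}$, with no assumption on the rewards other than boundedness. We prove that no estimator gains more.

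# 2 Off-Policy Evaluation from Logged Bandit Feedback

This section fixes notation and reviews the closest results.

## 2.1 Inverse Propensity Scoring

We observe $n$ independent copies of $(x,a,r)$. The context $x$ has an unknown distribution $\lambda$. The action $a$ has density $\mu(a\,|\,x;\beta^*)$ with respect to a measure $\mathrm da$, where $\beta^*\in\Theta\subset\mathbb R^d$ is unknown. Write $z=(a,x)$ and $\mu(z;\beta)=\mu(a\,|\,x;\beta)$. The reward may be random, with unknown mean $\bar r(z)$. For a target policy $\pi$, put
$$w(z)=\frac{\pi(a\,|\,x)}{\mu(z;\beta^*)},\qquad g=wr,\qquad V=\mathbb E[g].$$
The IPS estimator $\widetilde V=n^{-1}\sum_i g_i$ uses $\beta^*$ and has mean squared error $\mathrm{Var}(g)/n$.

## 2.2 Mean Squared Error Reduction and Bias Correction

Let $S(z;\beta)=\nabla_\beta\log\mu(z;\beta)$, $S=S(z;\beta^*)$, $I=\mathbb E[SS^\top]$ and $\Pi=\mathbb E[gS]^\top I^{-1}S$. For any estimator $\widehat V$, define its remainder $\xi(\widehat V)$ by
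$$\mathbb E\big[(\widehat V-V)^2\big]=\mathbb E\big[(\widetilde V-V)^2\big]-\mathrm{Var}(\Pi)/n+\xi(\widehat V).\tag{2.1}$$
We say that $\widehat V$ attains the *full reduction* if $\xi(\widehat V)\le o(1/n)$.

Theorem 3.9 of [18] bounds the remainder of MLIPS using three derivatives of the policy. For multinomial logistic regression it gives $O((d/n)^{3/2})$. For binary logistic regression, Su et al. [15] showed that the plug-in estimator generally has bias of order $d/n$. It must therefore be modified once $d\gg\sqrt n$. Their correction works up to $d\approx n^{2/3}$, and Lin et al. [12] obtained the same range for general Z-estimators with the jackknife. In randomized experiments, where the propensities are known, covariate adjustment works for $d=o(n)$ [6].

For $s$-smooth functionals of a $d$-dimensional mean, the sharp threshold is $n^{(s-1)/s}$ [9]. Chang and Kuchibhotla [3] reach $d=o(n/\log^2n)$ for analytic functionals. Bonhomme et al. [2] construct moment functions that are orthogonal to any fixed order in a nuisance parameter and an inverse Jacobian. For fixed $s$, our weights are a construction of that kind.

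We borrow several further ideas. Bias removal by U-statistics comes from [13, 19], and tree expansions of fixed points are classical. Complex Gaussian perturbations appear in unbiased estimation in [14]. Our reward correction has the doubly robust form [4]. Its calibration is related to multiaccuracy [10] and to the convex program of Wang and Shah [17] for sparse logistic propensities. Estimating each link of a chain robustly follows [1]. Our lower bounds place bump functions on a packing, as in [5, 9].

# 3 Error Reduction via Debiased Surrogate Policy

Fix an integer $s\ge2$. We take $n=3m$ with $m$ even. Otherwise we drop at most five samples, which changes the remainder by $O(1/n^2)$. Split the logs into three folds of size $m$, with empirical means $P_1,P_2,P_3$. From the action-context pairs in the first half of fold 1, compute a *pilot* consisting of an estimate $\widetilde\beta\in\Theta$ of $\beta^*$ and an estimate $\Gamma$ of $I^{-1}$.

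**Surrogate weights.** Define
$$F(z;\delta)=\delta+\Gamma\,\frac{\nabla\mu(z;\widetilde\beta)+\nabla^2\mu(z;\widetilde\beta)\delta}{\mu(z;\widetilde\beta+\delta)},\qquad T_j(z)=\frac{D^jF(z;0)}{j!}\quad(0\le j<s).$$
The pilot error $\Delta=\beta^*-\widetilde\beta$ is a fixed point of $\mathbb E_zF(z;\cdot)$. We expand this fixed point over trees.

A *tree* is rooted, and each vertex has an ordered list of at most $s-1$ children. A *forest* $\tau=(\sigma_1,\dots,\sigma_j)$ is a list of $j$ trees, where $0\le j<s$. Its *order* $o(\tau)$ is the number of vertices with at most one child. For multilinear maps $T=(T_0,\dots,T_{s-1})$ and a tree $\sigma$ whose root has subtrees $\sigma_1,\dots,\sigma_j$, set $\delta_\sigma(T)=T_j[\delta_{\sigma_1}(T),\dots,\delta_{\sigma_j}(T)]$. A single vertex gives $T_0$. For a forest, set
$$W_\tau(z;T)=\frac1{j!}D^j(1/\mu)(z;\widetilde\beta)\big[\delta_{\sigma_1}(T),\dots,\delta_{\sigma_j}(T)\big].$$

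To estimate this quantity, assign distinct samples of fold 2 to the vertices of $\tau$. At a vertex with $k$ children and sample $z_i$, use $T_k(z_i)$. Let $\widehat W_\tau(z)$ be the average over all such assignments, and let $\widehat W=\sum_{o(\tau)\le s}\widehat W_\tau$. The empty forest contributes $1/\mu(z;\widetilde\beta)$. The estimator $\widehat V_{\rm W}$ is the average of
$$P_3\big[\pi\widehat Wr\big]\tag{3.1}$$
over the three cyclic rotations of the folds.

**Reward correction.** Let $\varepsilon=\sqrt{(d+\log n)/n}$ and $\varrho=C_0\varepsilon$. The constants $C_0,C_1$ are chosen in §D. Consider the Taylor remainders
$$R_\beta(z)=\mu(z;\beta)\sum_{j<s}\frac1{j!}D^j(1/\mu)(z;\widetilde\beta)\big[(\beta-\widetilde\beta)^j\big]-1 .$$
Let $N_0=\{\widetilde\beta\}$. For $k\ge1$, let $N_k$ be a $2^{-k}\varrho$-net of $\{\beta\in\Theta:\|\beta-\widetilde\beta\|\le\varrho\}$ with at most $(3\cdot2^k)^d$ points, and put
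$$U_k=\big\{2^k\varrho^{-s}(R_\beta-R_{\beta'}):\ \beta\in N_k,\ \beta'\in N_{k-1},\ \|\beta-\beta'\|\le3\cdot2^{-k}\varrho\big\}.$$
Let $U_0$ consist of the functions $v^\top S(\cdot;\widetilde\beta)$, where $v$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ points.

Put $t_k=\varepsilon\sqrt{k+1}$, and let $[\,\cdot\,]_k$ denote clipping to $[-1/t_k,1/t_k]$. Let $P_1'$ be the mean over the second half of fold 1. A reward model $q$, defined at the contexts of fold 3, is *feasible* if $|q|\le1$ and
$$\bigg|P_3\!\int\!\pi q\,[u]_k\,\mathrm da-P_1'\Big[\frac{\pi ru}{\mu(\cdot;\widetilde\beta)}\Big]_k\bigg|\le C_1t_k\qquad\text{for all }k\ge0,\ u\in U_k.\tag{3.2}$$
The feasible set is closed, bounded and convex in the weighted $L^2$ space defined by the first term of
$$J(q)=P_3\bigg[\int\frac{\pi^2q^2}{\mu(\cdot;\widetilde\beta)}\,\mathrm da-\Big(\int\pi q\,\mathrm da\Big)^2\bigg].$$
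Let $\widehat q$ be the feasible minimizer of $J$ of least norm, or $0$ if no model is feasible. The estimator $\widehat V_{\rm R}$ averages
$$P_3\Big[\pi\widehat W(r-\widehat q)+\int\pi\widehat q\,\mathrm da\Big]\tag{3.3}$$
over the three rotations and clips the result to $[-1,1]$.

## 3.1 Theoretical Analysis

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for $L^p$ norms. Throughout, $K\ge2$.

**Definition 3.1** (Propensity Ratios)**.** Let $\rho_\beta(z)=\mu(z;\beta)/\mu(z;\beta^*)$ and $\omega_\beta=1/\rho_\beta$.

**Assumption 3.2** (Information and Weights)**.** We have $\|I^{-1}\|\le K$, $|r|\le1$ and $\|w\|_8\le K$.

**Assumption 3.3** (Smoothness of Order $s$)**.** The set $\Theta$ is compact and convex, with nonempty interior and diameter at most $K$. Each $\mu(z;\cdot)$ is positive and $C^s$ near $\Theta$. For all $\beta\in\Theta$ and unit vectors $v_i$,
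$$\|D^j\omega_\beta[v_1,\dots,v_j]\|_8\le j!K^j\quad(1\le j\le s),\qquad \|D^j\rho_\beta[v_1,\dots,v_j]\|_8\le K\quad(1\le j\le\min\{s,3\}).$$

**Condition 3.4** (Pilot Error)**.** We have $\|\Gamma\|\le K$. The error $\eta=\|\widetilde\beta-\beta^*\|+\|\mathrm{Id}-\Gamma I\|$ satisfies $\|\eta\|_p\le K\sqrt{(d+p)/n}$ for all $p\ge1$.

Condition 3.4 takes the place of Condition 3.8 of [18]. It involves no concentration uniformly in $\beta$. In §F we verify it for the maximum likelihood pilot. Our first theorem concerns the weights alone.

**Theorem 3.5** (Reduction by Surrogate Weights)**.** Under Assumptions 3.2 and 3.3 and Condition 3.4, there is $C\le K^{c_0}$, with $c_0$ absolute, such that the following holds for $n\ge C(d+s)$. With $b_s=(C(d+s)/n)^{s/2}$,
$$|\mathbb E\widehat V_{\rm W}-V|\le b_s,\qquad|\xi(\widehat V_{\rm W})|\le\frac{Cd}{n^2}+\frac{b_s}{\sqrt n}+b_s^2 .$$

*Proof.* The proof is in §A. □

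Call the class *analytic* if Assumption 3.3 holds for every $s$ with the same $K$. Take $s=\lceil2\log n\rceil$. Then $b_s\le n^{-2}$ as soon as $n\ge e^2C(d+s)$, and hence
$$|\xi(\widehat V_{\rm W})|=O(d/n^2).\tag{3.4}$$
For finite smoothness, the reward correction gains one order.

**Theorem 3.6** (Reduction with Reward Correction)**.** Under the same hypotheses, there is $C$ depending only on $K$ and $s$ such that, for $n\ge C(d+\log n)$,
$$\xi(\widehat V_{\rm R})\le C\Big(\frac{\varepsilon}{n}+\frac{\varepsilon^{s+1}}{\sqrt n}+\varepsilon^{2s+2}\Big).$$
In particular, $\widehat V_{\rm R}$ has mean squared error $O(1/n+(d/n)^{s+1})$, and it attains the full reduction when $d=o(n^{s/(s+1)})$.

*Proof.* The proof is in §D. □

A *weighting estimator* has the form $\sum_ic_ir_i$, where the $c_i$ are arbitrary real functions of $z_1,\dots,z_n$ that do not use $\beta^*$. Examples are MLIPS, its capped and self-normalized variants, and $\widehat V_{\rm W}$.

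**Theorem 3.7** (Limits of Error Reduction)**.** For each $s\ge2$ there are $K,C,c>0$ with the following property. For all $n\ge2$ and $d\le n$, there are a policy class with four actions and a target policy such that, in the worst case over instances satisfying the hypotheses above:

1. every weighting estimator has $\xi\ge d/(64n^2)$;
2. every weighting estimator has mean squared error at least $c(d/n)^s$, provided $d\ge C\log n$;
3. every estimator has mean squared error at least $c(d/n)^{s+1}$.

Part 1 also holds for binary logistic regression, which is an analytic class.

*Proof.* The proof is in §E. □

IPS has mean squared error at most $K^2/n$. The three theorems therefore give the following ranges for the full reduction, each of optimal order.

| Policy class | Weighting estimators | All estimators |
|---|---|---|
| $s=2$ | $d=o(n^{1/2})$ | $d=o(n^{2/3})$ |
| $s=3$, as in [18] | $d=o(n^{2/3})$ | $d=o(n^{3/4})$ |
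| any fixed $s$ | $d=o(n^{(s-1)/s})$ | $d=o(n^{s/(s+1)})$ |

For analytic classes, (3.4) gives the range $d=o(n)$. By part 1 of Theorem 3.7, both this range and the remainder $d/n^2$ are optimal among weighting estimators. The bound (3.4) improves on $(d/n)^{3/2}$ even when $d$ is fixed.

## 3.2 Practical Considerations

Both estimators need the policy class and the constants $s$ and $K$. Neither needs $\beta^*$ or $\lambda$. The weights $\widehat W$ may be negative, so they estimate inverse propensities without themselves defining a policy.

For fixed $s$, the weights take polynomial time to compute from the pilot and the derivatives of $\mu$. We make no such claim for $s\asymp\log n$, or for $\widehat q$, whose program has at least exponentially many constraints.

Our hypotheses bound moments of directional derivatives, whereas [18] bounds expected derivatives and assumes their concentration. Neither set of hypotheses formally contains the other. Ours cover the multinomial logistic example of [18], as §F shows.

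# 4 Conclusion

We identified the dimensions in which an estimated logging policy retains its advantage over the true one. With $s$ derivatives, the threshold is $n^{(s-1)/s}$ for weighting estimators and $n^{s/(s+1)}$ for arbitrary estimators. For analytic classes, weighting suffices throughout $d=o(n)$. It remains open whether the threshold $n^{s/(s+1)}$ can be reached in polynomial time.

# A Proof of Theorem 3.5

In §§A–C, the letter $C$ denotes a quantity bounded by an absolute power of $K$. It may change between lines and never depends on $n$, $d$ or $s$. A tilde on $\rho$, $\omega$ or $S$ denotes evaluation at $\widetilde\beta$. Note that $\eta\le C$.

The three lemmas below are conditional on the pilot. Put
$$\bar T=\mathbb E_zT(z),\qquad \varepsilon_L=\sqrt{(d+L)/n},\qquad \eta_L=\eta+\varepsilon_L .$$
Let $\Omega_\tau$, $\widehat\Omega_\tau$ and $\widehat\omega$ be $W_\tau$, $\widehat W_\tau$ and $\widehat W$ multiplied by $\mu(z;\beta^*)$. Distinct samples are independent, so $\widehat\Omega_\tau(z)$ has mean $\Omega_\tau(z;\bar T)$.

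A nonempty forest has fewer branching vertices than leaves. Hence a forest of order $L\ge1$ has at most $2L-1$ vertices. There are at most $4^k$ forests with $k$ vertices, and so at most $16^L$ forests of order $L$.

**Lemma A.1.** For unit vectors $v,v_i$, for $0\le j\le s$, and for $\delta$ on the segment from $0$ to $\Delta$,
$$\|v^\top D^jF(z;\delta)[v_1,\dots,v_j]\|_2\le j!C^{j+1},\qquad\|v^\top(T_0(z)-I^{-1}S)\|_2\le C\eta.\tag{A.1}$$
Moreover,
$$\|\bar T_0\|+\|\bar T_1\|\le C\eta,\qquad\|\bar T_0-\Delta\|\le C\eta^2,\qquad\Big\|\sum_{j<s}\bar T_j[\Delta^j]-\Delta\Big\|\le(C\eta)^s.\tag{A.2}$$

**Lemma A.2.** The bias function $b=\sum_{o(\tau)\le s}\Omega_\tau(\cdot;\bar T)-1$ satisfies $\|b\|_4\le(C\eta)^s$. There is also a vector $v_b$ such that
$$\|v_b\|\le(C\eta)^s,\qquad\|b-R_{\beta^*}-v_b^\top\nabla\widetilde\omega\|_4\le(C\eta)^{s+1}.$$

**Lemma A.3.** Let $1\le o(\tau)=L\le s$, and let $|h(z)|\le1$. With $\mathbb E$ and $\mathrm{sd}$ taken over fold 2,
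$$\big(\mathbb E\,\mathbb E_z[w^2\widehat\Omega_\tau^2]\big)^{1/2}\le(C\eta_L)^L,\qquad\mathrm{sd}\big(\mathbb E_z[wh\widehat\Omega_\tau]\big)\le C^L\eta_L^{L-1}/\sqrt n.$$

The first two lemmas are proved in §B and the third in §C.

*Proof of Theorem 3.5.* Condition 3.4 gives $\|\eta_L^k\|_2\le(C\varepsilon_L)^k$ for $k\le L$. Also $\varepsilon_L\le\sqrt L\varepsilon_1$, and the sample size condition ensures $C\varepsilon_s\le1/2$. Summing the resulting series,
$$\sum_{L=1}^s\|(C\eta_L)^L\|_2+\sum_{L=2}^s\|C^L\eta_L^{L-1}\|_2\le C\varepsilon_1,\qquad\sum_{L=3}^s\|C^L\eta_L^{L-1}\|_2\le C\varepsilon_1^2.\tag{A.3}$$

Let $\ell=g-V-\Pi$. Then $\mathbb E\ell=0$, $\mathbb E[\ell S]=0$ and $\mathrm{Var}(\ell)=\mathrm{Var}(g)-\mathrm{Var}(\Pi)$. Put $Q(T)=\sum_{o(\tau)\le s}\mathbb E_z[w\bar r\,\Omega_\tau(z;T)]$ and $\widehat Q=\mathbb E_z[w\bar r\,\widehat\omega]$. The quantity (3.1) equals $P_3g-P_2\Pi+A_1+A_2+A_3$, where
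$$A_1=Q(\bar T)-V,\qquad A_2=\widehat Q-Q(\bar T)+P_2\Pi,\qquad A_3=P_3[g(\widehat\omega-1)]-(\widehat Q-V).$$
Over the rotations, $P_3g-P_2\Pi-V$ averages to $\bar\ell=n^{-1}\sum_i\ell_i$. By symmetry,
$$|\xi(\widehat V_{\rm W})|\le\|A_1+A_2+A_3\|_2^2+2\sum_{k=1}^3|\mathbb E[A_k\bar\ell]|.\tag{A.4}$$

**Term $A_1$.** Lemma A.2 gives $\|A_1\|_2\le(C\varepsilon_s)^s$. Hence $|\mathbb E[A_1\bar\ell]|\le(C\varepsilon_s)^s/\sqrt n$. The other two terms are centered, so this also proves the bias bound.

**Term $A_3$.** This term is centered given folds 1 and 2. Lemma A.3, (A.3) and $\|\widetilde\omega-1\|_8\le K\eta$ give $\|A_3\|_2\le C\varepsilon_1/\sqrt n$. Only fold 3 contributes to its covariance with $\bar\ell$, so
$$|\mathbb E[A_3\bar\ell]|=|\mathbb E[gb\ell]|/n\le(C\varepsilon_s)^s/n.$$

**Term $A_2$.** Let $G_j=\mathbb E_z[w\bar r D^j\widetilde\omega]/j!$. The only forest of order one is a single vertex, and it contributes $G_1[P_2T_0]$ to $\widehat Q$. Since $\|G_1+\mathbb E[gS]\|\le C\eta$, (A.1) gives $\|G_1[T_0(z)]+\Pi\|_2\le C\eta$. Lemma A.3 and (A.3) cover the other forests. Thus $\|A_2\|_2\le C\varepsilon_1/\sqrt n$.

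If $s=2$, the Cauchy–Schwarz inequality gives $|\mathbb E[A_2\bar\ell]|\le C\varepsilon_1/n\le(C\varepsilon_2)^2/\sqrt n$, which suffices.

Now let $s\ge3$. The term $A_2$ is centered given fold 1 and is independent of fold 3. Given the pilot and one sample $z_i$ of fold 2, the conditional mean of $\widehat Q-Q(\bar T)$ is $DQ(\bar T)[T(z_i)-\bar T]/m$. Since $\mathbb E[\ell\Pi]=0$,
$$\mathbb E[A_2\bar\ell]=\mathbb E\big[DQ(\bar T)[H]\big]/n,\qquad H_j=\mathbb E[\ell\,T_j(z)\mid\text{pilot}].$$
By (A.1), $\|H_j\|\le C^{j+1}$. Differentiation replaces one vertex at a time. By (A.2), the forests of order $L\ge3$ therefore contribute at most $C^L\eta^{L-1}$ to $|DQ(\bar T)[H]|$.

The forests of orders one and two sum to $G_1\big[T_0+T_1[T_0]+T_2[T_0,T_0]\big]+G_2[T_0,T_0]$. Its derivative at $\bar T$ in the direction $H$ is
$$G_1\big[H_0+H_1[\bar T_0]+\bar T_1[H_0]+H_2[\bar T_0,\bar T_0]+2\bar T_2[H_0,\bar T_0]\big]+2G_2[H_0,\bar T_0].\tag{A.5}$$
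Given the pilot, apply Taylor's theorem first to $F$ and then to $\nabla\rho$. Up to errors of norm at most $C\eta^2$,
$$H_0+H_1[\Delta]\approx\mathbb E[\ell F(z;\Delta)]=\Gamma\,\mathbb E\big[\ell(\nabla\widetilde\rho+\nabla^2\widetilde\rho\,\Delta)\big]\approx\Gamma\,\mathbb E[\ell S]=0 .$$
In particular $\|H_0\|\le C\eta$. Together with (A.2), this bounds (A.5) by $C\eta^2$ in absolute value. Then (A.3) gives $|\mathbb E[A_2\bar\ell]|\le C\varepsilon_1^2/n$.

Substituting these bounds into (A.4) and using $\varepsilon_1^2\le2d/n$ proves the theorem. □

# B Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* We have $F(z;\delta)=\delta+\Gamma(\nabla\widetilde\rho+\nabla^2\widetilde\rho\,\delta)\,\omega_{\widetilde\beta+\delta}$. The Leibniz rule and Hölder's inequality give the first bound in (A.1).

At $\beta^*$ we have $\omega=1$ and $\nabla\rho=-\nabla\omega=S$. Also $\widetilde S=\widetilde\omega\nabla\widetilde\rho$. Integrating derivatives along the segment from $\beta^*$ to $\widetilde\beta$ gives
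$$\|\widetilde\omega-1\|_8+\|v^\top(\nabla\widetilde\omega+S)\|_8+\|v^\top(\nabla\widetilde\rho-S)\|_8+\|v^\top(\widetilde S-S)\|_4\le C\|\Delta\|.\tag{B.1}$$
Since $T_0=\Gamma\widetilde S$ and $\|\Gamma-I^{-1}\|\le K\eta$, the second bound in (A.1) follows.

The moment bounds allow us to differentiate $\mathbb E[\rho_\beta\,|\,x]=1$ twice. Thus $\nabla\rho_\beta$ and $\nabla^2\rho_\beta$ are centered given $x$. It follows that $\mathbb E_zF(z;\Delta)=\Delta$ and
$$\bar T_1=\mathrm{Id}+\Gamma\,\mathbb E_z\big[\nabla\widetilde\rho\,\nabla\widetilde\omega^\top+(\widetilde\omega-1)\nabla^2\widetilde\rho\big].$$
By (B.1), this is within $C\eta$ of $\mathrm{Id}-\Gamma I$, so $\|\bar T_1\|\le C\eta$. Taylor's theorem gives $\|\sum_{j<k}\bar T_j[\Delta^j]-\Delta\|\le C^{k+1}\eta^k$ for $1\le k\le s$. The cases $k=1,2,s$ yield the rest of (A.2). □

*Proof of Lemma A.2.* Multiplying the bounds of Lemma A.1 over the vertices gives
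$$\|\delta_\sigma(\bar T)\|\le(C\eta)^{o(\sigma)},\qquad\|\Omega_\tau(\cdot;\bar T)\|_4\le(C\eta)^{o(\tau)}$$
for all trees and all nonempty forests. Let $\Omega(\delta)=\sum_{j<s}D^j\widetilde\omega[\delta^j]/j!$. Then $R_{\beta^*}=\Omega(\Delta)-1$ has $L^4$ norm at most $(K\eta)^s$. So it is enough to prove the second claim.

If $\eta$ exceeds a fixed negative power of $K$, the claim holds with $v_b=0$, because $\|b\|_4\le C^s$. We may therefore assume that $\eta$ is small enough for the series below to converge geometrically.

The sum $\delta^\circ=\sum_\sigma\delta_\sigma(\bar T)$ over all trees converges absolutely, and $\|\delta^\circ\|\le C\eta$. Grouping the trees by their root shows that $\delta^\circ$ is a fixed point of $\delta\mapsto\sum_{j<s}\bar T_j[\delta^j]$. On the ball of radius $C\eta$, this map has Lipschitz constant at most
$$\|\bar T_1\|+\sum_{j\ge2}jC^{j+1}(C\eta)^{j-1}\le1/2 .$$
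By (A.2), the vector $v_b=\delta^\circ-\Delta$ thus has norm at most $2(C\eta)^s$.

The sum of $\Omega_\tau(\cdot;\bar T)$ over all forests is $\Omega(\delta^\circ)$. Those of order above $s$ contribute at most $(C\eta)^{s+1}$ in $L^4$. Finally,
$$\|\Omega(\delta^\circ)-\Omega(\Delta)-v_b^\top\nabla\widetilde\omega\|_4\le\sum_{j\ge2}jK^j(C\eta)^{j-1}\|v_b\|\le(C\eta)^{s+1}.\qquad\square$$

# C Proof of Lemma A.3

We first compare a U-statistic with its polynomial evaluated at a complex Gaussian point. The comparison loses no factor depending on the degree, and this is what removes the logarithms from (3.4).

**Lemma C.1.** Let $X,X_1,\dots,X_m$ be independent copies of a square-integrable random vector with mean $\bar X$. Let $f$ be a real $k$-linear form with $k\le m$, and put $p(x)=f(x,\dots,x)$. Let $\widehat p$ be the average of $f(X_{i_1},\dots,X_{i_k})$ over distinct indices. Let $Z=\bar X+\sqrt{e/(2m)}\,(\zeta+\mathrm i\zeta')$, where $\zeta,\zeta'$ are independent $N(0,\mathrm{Cov}X)$ vectors, independent of $X$. Then
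$$\mathbb E\widehat p^{\,2}\le\mathbb E|p(Z)|^2,\qquad\mathrm{Var}(\widehat p)\le\frac em\,\mathbb E\big|Dp(Z)[X-\bar X]\big|^2 .$$

*Proof.* Write $X_i=\bar X+AY_i$, where $Y_i$ is centered with identity covariance. Expand $p(\bar X+Ay)=\sum_l\langle B_l,y^{\otimes l}\rangle$ with symmetric tensors $B_l$. Then $\widehat p$ is the sum over $l$ of the averages of $\langle B_l,Y_{i_1}\otimes\dots\otimes Y_{i_l}\rangle$ over $l$-element index sets. Terms with different index sets are orthogonal. Hence
$$\mathbb E\widehat p^{\,2}=\sum_l\binom ml^{-1}\|B_l\|_{\rm F}^2\le\sum_l(e/m)^l\,l!\,\|B_l\|_{\rm F}^2 .$$
Here we used $m(m-1)\cdots(m-l+1)\ge(m!)^{l/m}\ge(m/e)^l$. The variance omits the term $l=0$.

For a standard complex Gaussian vector $\gamma$, the variables $\langle B_l,\gamma^{\otimes l}\rangle$ are orthogonal, with squared norms $l!\|B_l\|_{\rm F}^2$. So the last sum equals $\mathbb E|p(Z)|^2$. Applying the same identity to each partial derivative in $y$ gives
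$$\frac em\,\mathbb E|Dp(Z)[X-\bar X]|^2=\sum_{l\ge1}l\,(e/m)^l\,l!\,\|B_l\|_{\rm F}^2\ge\mathrm{Var}(\widehat p).\qquad\square$$

*Proof of Lemma A.3.* We apply Lemma C.1 with $X=T(z)$. Passing to complex arguments multiplies the norm of a $(j+1)$-linear form by at most $2^{j+1}$, which we absorb in $C^{j+1}$.

By (A.1), the component $\zeta_j$ is a Gaussian $(j+1)$-linear form with standard deviation at most $C^{j+1}$ at unit vectors. Its norm is at most twice its maximum over a $1/(2j+2)$-net in each argument. These nets give at most $(4j+5)^{d(j+1)}$ tuples. The Gaussian union bound shows that $\|\zeta_j\|$ has $L^p$ norm at most $C^{j+1}\sqrt{d+p}$. Consequently, the $L^{4L}$ norm of $\|Z_j\|$ is at most $C\eta_L$ for $j\le1$, and at most $C^{j+1}$ for $j\ge2$.

Let $j_\nu$ be the number of children of a vertex $\nu$. There are fewer than $2L$ vertices, exactly $L$ of them have $j_\nu\le1$, and $\sum_\nu j_\nu<2L$. Hölder's inequality and $\eta_L\le C$ give, for each vertex $\nu_0$,
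$$\Big\|\prod_\nu\|Z_{j_\nu}\|\Big\|_2\le(C\eta_L)^L,\qquad\Big\|\prod_{\nu\ne\nu_0}\|Z_{j_\nu}\|\Big\|_2\le C^L\eta_L^{L-1}.\tag{C.1}$$

For the first claim, apply Lemma C.1 to $\Omega_\tau(z;\cdot)$ at each $z$, multiply by $w^2$, and integrate. Then use $\|\Omega_\tau(\cdot;Z)\|_4\le C^L\prod_\nu\|Z_{j_\nu}\|$ and (C.1).

For the second claim, take $p(T)=\mathbb E_z[wh\Omega_\tau(z;T)]$. The derivative $Dp(Z)[X-\bar X]$ is a sum over vertices $\nu_0$. Each summand evaluates the form $(X-\bar X)_{j_{\nu_0}}$ at vectors that depend only on $Z$. The product of their norms is at most $C^L\prod_{\nu\ne\nu_0}\|Z_{j_\nu}\|$. Apply (A.1) conditionally on $Z$, and then (C.1). □

# D Proof of Theorem 3.6

Constants may now depend on $s$. The model $\widehat q$ depends on the contexts of fold 3, so we need a bound that is uniform over bounded multipliers.

**Lemma D.1.** For a fixed vector-valued function $y(z)$ and $M\ge0$, let $\phi(t)=(|t|-M)_+$. Then
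$$\Big\|\sup_{\|v\|=1}P_3\!\int\!\pi\,\phi(v^\top y)\,\mathrm da\Big\|_2\le\sup_{\|v\|=1}\mathbb E[w\phi(v^\top y)]+4\sqrt{\mathbb E[w^2\|y\|^2]/m}.$$

*Proof.* By Jensen's inequality given the contexts, it suffices to bound $\sup_vP_3[w\phi(v^\top y)]$. Center this process and symmetrize it with random signs $\epsilon_i$, at the cost of a factor 2.

The contraction principle [11, Theorem 4.12] states that applying 1-Lipschitz maps vanishing at zero to the coordinates of a Rademacher process at most doubles the $L^2$ norm of its absolute supremum. Apply it to the maps $t\mapsto(|t|-w_iM)_+$. What remains is the $L^2$ norm of $\|m^{-1}\sum_i\epsilon_iw_iy(z_i)\|$, which equals $\sqrt{\mathbb E[w^2\|y\|^2]/m}$. □

*Proof of Theorem 3.6.*

**Feasibility of the true reward.** By Condition 3.4 with $p=2\log n$, we can choose $C_0$ so that $\mathbb P(\eta>\varrho)\le n^{-2}$. We may assume $\varrho\le1$. Until (D.3), condition on a pilot with $\eta\le\varrho$.

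We have $R_\beta=\rho_\beta\,(\Omega(\beta-\widetilde\beta)-\omega_\beta)$. For $\|\beta-\widetilde\beta\|\le\varrho$, Taylor's theorem bounds the second factor by $C\varrho^s$ in $L^8$, and its directional derivatives by $C\varrho^{s-1}$. Hence $\|R_\beta-R_{\beta'}\|_4\le C\varrho^{s-1}\|\beta-\beta'\|$ on this ball. So every $u\in U_k$ has $\|u\|_4\le C$. Also $\log|U_k|\le3(k+1)d$.

Take $q=\bar r$ in (3.2). Both terms are averages of independent variables bounded by $1/t_k$, with second moments at most $C$. By (B.1) and the inequality $|y-[y]_k|\le t_ky^2$, both means are within $Ct_k$ of $\mathbb E[gu]$. By Bernstein's inequality, each average is within $Ct_k$ of its mean except with probability $2\exp(-6nt_k^2)$. Choose $C_1$ accordingly and take a union bound over $k$ and $u$. The event
$$\mathcal E=\{\eta\le\varrho\text{ and }\bar r\text{ is feasible}\}$$
then has unconditional probability at least $1-Cn^{-2}$. Both $\mathcal E$ and $\widehat q$ depend only on fold 1 and the contexts of fold 3.

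**Calibration.** Write $\langle y\rangle=P_3\int\pi(\bar r-\widehat q)y\,\mathrm da$. For a random scalar or vector $X$, write $\|X\|_{\mathcal E}=(\mathbb E[\|X\|^2\mathbb 1_{\mathcal E}])^{1/2}$. On $\mathcal E$ both $\bar r$ and $\widehat q$ are feasible. Therefore, for $u\in U_k$,
$$|\langle u\rangle|\le2C_1t_k+2P_3\!\int\!\pi\,(|u|-1/t_k)_+\,\mathrm da .\tag{D.1}$$
For fixed $u$, the last average has mean at most $Ct_k$ and standard deviation at most $C/\sqrt n$. Thus $\|\langle u\rangle\|_{\mathcal E}\le Ct_k$.

Approximating $\beta^*$ in each net $N_k$, and using $R_{\widetilde\beta}=0$, gives $R_{\beta^*}=\varrho^s\sum_{k\ge1}2^{-k}u_k$ in $L^4$. Here $u_k\in U_k$ is determined by the pilot. Hence $\|\langle R_{\beta^*}\rangle\|_{\mathcal E}\le C\varepsilon^{s+1}$.

Next, $\|\langle\widetilde S\rangle\|\le2\max_{u\in U_0}|\langle u\rangle|$. By (D.1) and Lemma D.1 with $M=1/\varepsilon$, we get $\|\langle\widetilde S\rangle\|_{\mathcal E}\le C\varepsilon$. Apply Lemma D.1 with $M=0$ to $S-\widetilde S$ and to $\nabla\widetilde\omega+\widetilde S$, using (B.1). This yields
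$$\|\langle S\rangle\|_{\mathcal E}+\|\langle\nabla\widetilde\omega\rangle\|_{\mathcal E}\le C\varepsilon.\tag{D.2}$$
Lemma A.2 now gives $\|\langle b\rangle\|_{\mathcal E}\le C\varepsilon^{s+1}$.

**Error from the weights.** Decompose
$$\widehat\omega-1=b+\nabla\widetilde\omega^\top(P_2T_0-\bar T_0)+\Psi,$$
where $\Psi$ is the sum of the centered terms of orders $2,\dots,s$. Fold 2 is independent of $\widehat q$, $\mathcal E$ and fold 3. By (A.1) and (D.2), the middle term contributes at most $C\varepsilon/\sqrt n$ to $\|\langle\widehat\omega-1\rangle\|_{\mathcal E}$.

The function $\Psi$ is a finite linear combination of fixed functions of $z$, with coefficients depending on fold 2. Orthonormalizing the coefficients gives $\Psi(z)=y(z)^\top\gamma$, where $\gamma$ is centered with identity covariance. So $\|\langle\Psi\rangle\|_{\mathcal E}=\|\langle y\rangle\|_{\mathcal E}$. Lemma A.3 gives $\mathbb E[w^2\|y\|^2]\le C\varepsilon^4$ and
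$$\sup_{\|v\|=1}\mathbb E[w|v^\top y|]=\sup_{|h|\le1}\|\mathbb E[why]\|=\sup_{|h|\le1}\mathrm{sd}\big(\mathbb E_z[wh\Psi]\big)\le C\varepsilon/\sqrt n .$$
By Lemma D.1, $\|\langle y\rangle\|_{\mathcal E}\le C\varepsilon/\sqrt n$.

Given folds 1 and 2 and the contexts of fold 3, the average $P_3[w(r-\widehat q)(\widehat\omega-1)]$ has mean $\langle\widehat\omega-1\rangle$. Its expected conditional variance is at most $4\,\mathbb E[w^2(\widehat\omega-1)^2]/m\le C\varepsilon^2/n$. Combining these bounds and averaging over the pilot,
$$\big\|P_3[w(r-\widehat q)(\widehat\omega-1)]\big\|_{\mathcal E}\le C(\varepsilon/\sqrt n+\varepsilon^{s+1}).\tag{D.3}$$

**Leading term.** Put $V(x)=\int\pi\bar r\,\mathrm da$. Subtracting the average in (D.3) from (3.3) leaves $P_3V(x)+M_3$, where $M_3=P_3[w(r-\widehat q)]-\langle1\rangle$.

The variable $M_3$ is centered given the other folds and all contexts. Its rotated copy $M_1$ depends only on folds 1 and 2, so the two are uncorrelated. By cyclic symmetry, the three copies are pairwise uncorrelated. They are also uncorrelated with every function of the contexts.

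Let $\Lambda$ be the average of $P_3V(x)+M_3-V$ over the rotations, and let $J^*(q)=P_3\mathrm{Var}(wq\,|\,x)$. Then
$$n\,\mathbb E\Lambda^2=\mathrm{Var}(V(x))+\mathbb E[w^2\mathrm{Var}(r\,|\,z)]+\mathbb EJ^*(\bar r-\widehat q).\tag{D.4}$$

The quadratic form $J$ is nonnegative. On $\mathcal E$, the model $\widehat q$ minimizes it over a convex set containing $\bar r$, so $J(\bar r-\widehat q)\le J(\bar r)-J(\widehat q)$. Moreover,
$$|J(q)-J^*(q)|\le\kappa\sup q^2,\qquad\kappa=P_3\,\mathbb E_z\big[w^2|\widetilde\omega-1|\,\big|\,x\big],\qquad\mathbb E\kappa\le C\varepsilon .$$
Since $\mathbb E[\Pi\,|\,x]=0$ and $\mathrm{Var}(w\widehat q-\Pi\,|\,x)\ge0$,
$$J^*(\widehat q)\ge P_3\big[2\,\mathrm{Cov}(w\bar r,\Pi\,|\,x)-\mathrm{Var}(\Pi\,|\,x)\big]-2\langle\Pi\rangle .$$
It follows that, on $\mathcal E$,
$$J^*(\bar r-\widehat q)\le P_3\mathrm{Var}(w\bar r-\Pi\,|\,x)+2|\langle\Pi\rangle|+6\kappa .$$
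Off $\mathcal E$ we use $J^*(\bar r-\widehat q)\le4P_3\mathbb E[w^2|x]$, which contributes at most $C/n$ to the expectation. By (D.2), (D.4) and the law of total variance, $n\,\mathbb E\Lambda^2\le\mathrm{Var}(\ell)+C\varepsilon$.

Clipping never increases the error, and it bounds the error by 2 when $\mathcal E$ fails in some rotation. Therefore
$$\|\widehat V_{\rm R}-V\|_2\le\sqrt{(\mathrm{Var}(\ell)+C\varepsilon)/n}+C(\varepsilon/\sqrt n+\varepsilon^{s+1}).$$
Squaring proves the theorem. □

# E Proof of Theorem 3.7

**The policy class.** In this section, let $\varrho^2=d/(100n)$, $\theta=\varrho^s$ and $N=2^d$, and let $\Theta$ be the unit ball. By a volume argument, there are $\beta_1,\dots,\beta_N$ of norm at most $6\varrho$ such that $0,\beta_1,\dots,\beta_N$ are $2\varrho$-separated.

A context is $x=(y,h)\in\{\pm1\}^d\times\{\pm1\}^N$, with $y$ uniform and independent of $h$. An action is $(a',a'')\in\{\pm1\}^2$, and $\pi$ is uniform. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Define
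$$\mu(z;\beta)=\frac14\Big(1+\frac{a'}2\tanh(y^\top\beta)\Big)\Big(1+a''\theta\sum_{k=1}^N\chi\big(\|\beta-\beta_k\|^2/\varrho^2\big)h_k\Big).$$

At most one bump is nonzero at any $\beta$, and $\theta\varrho^{-j}\le1$ for $j\le s$. Hence $\mu$ is bounded below, and its derivatives along unit vectors $v_1,\dots,v_j$ are at most $C_s\prod_i(1+|y^\top v_i|)$. This gives Assumption 3.3, bounded $w$, and sub-Gaussian scores.

For unit $v$ and $\beta,\beta^*\in\Theta$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E\big[(y^\top v)^2\,\mathbb 1\{\max(|y^\top\beta|,|y^\top\beta^*|)>8\}\big]\le\sqrt{3/32}<1/2 .$$
The derivative of $\tanh$ is bounded below on $[-8,8]$. Considering $a'$ alone, we obtain $I\succeq c\,\mathrm{Id}$ and, by Pinsker's inequality, $\mathbb E\log\omega_\beta\ge c\|\beta-\beta^*\|^2$. Lemma F.1 then gives Condition 3.4. These facts hold for every distribution of $h$. In parts 1 and 2, $h$ is uniform.

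**Part 1.** Take $\beta^*=0$. Then $w=1$, and the score is a multiple of $\bar y=a'y$, which is a vector of independent signs. Only these facts are used, and they also hold for binary logistic regression with features $y$ at $\beta^*=0$.

Let $\Xi$ be the supremum of $\xi$ over the rewards. We use the reward $r=1$, the rewards given by the coordinates of $\bar y$, and an independent random sign. For these, $\mathrm{Var}(\ell)$ equals $0$, $0$ and $1$ respectively. Hence
$$\mathbb E\Big(\sum_ic_i-1\Big)^2\le\Xi,\qquad\mathbb E\Big\|\sum_ic_i\bar y_i\Big\|^2\le d\,\Xi,\qquad\mathbb E\sum_ic_i^2\le\frac1n+\Xi .$$
The first and third bounds imply $\mathbb E\sum_i(c_i-1/n)^2\le\Xi+2\sqrt\Xi/n$.

Let $Y=n^{-1}\sum_i\bar y_i$. Then $\mathbb E\|Y\|^2=d/n$ and $\sum_i\mathbb E(\bar y_i^\top Y)^2=(d^2+(n-1)d)/n\le2d$. Therefore
$$\frac dn=\mathbb E\sum_ic_i\bar y_i^\top Y-\mathbb E\sum_i(c_i-1/n)\bar y_i^\top Y\le d\sqrt{\Xi/n}+\sqrt{2d\big(\Xi+2\sqrt\Xi/n\big)}.$$
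Writing $\Xi=td/n^2$, we get $1\le\sqrt t+(2t+4\sqrt t)^{1/2}$. This forces $t>1/64$.

**Part 2.** Let $\mathbb E_k$ and $\mathbb E_0$ refer to $\beta^*=\beta_k$ and $\beta^*=0$. We may assume that the worst mean squared error is at most $1/4$. The reward $r=1$ then gives $\mathbb E_k\sum_ic_i\ge1/2$, and the random sign gives $\mathbb E_0\sum_ic_i^2\le1/4$.

Put $e_{ik}=a_i''h_{ik}$. The likelihood ratio of the action-context pairs is
$$L_k=\prod_i\Big(1+\frac{a_i'}2\tanh(y_i^\top\beta_k)\Big)(1+\theta e_{ik}),\qquad\mathbb E_0L_k^2\le\big((1+9\varrho^2)(1+\varrho^2)\big)^n\le e^{d/10}.$$
Under $\mathbb E_0$, the variable $(e_{ik}-\theta)L_k$ is centered given everything except $(h_{1k},\dots,h_{nk})$. It involves no other coordinate of $h$. These variables are therefore uncorrelated across $k$, and the Cauchy–Schwarz inequality gives
$$\Big|\frac1N\sum_k\mathbb E_k\sum_ic_i(e_{ik}-\theta)\Big|\le\frac12\Big(\frac{4ne^{d/10}}N\Big)^{1/2}\le\sqrt n\,e^{-d/4}.$$
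For $d\ge C\log n$, the right side is at most $\theta/4$. So some $k$ has $\mathbb E_k\sum_ic_ie_{ik}\ge\theta/4$. The reward $r=a''h_k$ has value $V=0$, and the mean squared error on this instance is at least $\theta^2/16$.

**Part 3.** Define the instances $(k,\pm)$ as follows. Take $\beta^*=\beta_k$. The coordinates of $h$ are independent, $h_k$ has mean $-\theta$, and the others are uniform. If $a''=1$, the reward is a sign with mean $\pm\varrho h_k$. Otherwise it is zero. The value of this instance is $\mp\varrho\theta/2$.

As a reference law, let $y,h,a'$ be uniform and let $a''$ have mean $-\theta^2$, all independently. Let $r$ be a uniform sign if $a''=1$, and zero otherwise. With respect to this law, one observation from $(k,\pm)$ has density
$$\Big(1+\frac{a'}2\tanh(y^\top\beta_k)\Big)(1+\alpha h_k),\qquad\alpha=\begin{cases}\pm\varrho r,&a''=1,\\-2\theta/(1+\theta^2),&a''=-1.\end{cases}$$
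Since $|\alpha|\le\varrho$, the likelihood ratios $L_k^\pm$ of the whole sample have second moments at most $e^{d/10}$.

Averaging $L_k^+-L_k^-$ over $(h_{1k},\dots,h_{nk})$ gives zero. So these differences are uncorrelated across $k$. The total variation distance between the uniform mixtures of the $+$ instances and of the $-$ instances is thus at most $\frac12(2e^{d/10}/N)^{1/2}<3/4$. Their values differ by $\varrho\theta$. Le Cam's two-point bound gives mean squared error at least $(\varrho\theta)^2/32=c(d/n)^{s+1}$. □

# F Application to Multinomial Logistic Regression and Other Policy Classes

We first construct the pilot. Split its samples into two parts of nearly equal size. Let $\widetilde\beta$ maximize the likelihood of the first part over $\Theta$. Let $\widehat I$ be the average of $\widetilde S\widetilde S^\top$ over the second part. Set $\Gamma=\widehat I^{-1}$ if $\widehat I\succeq\mathrm{Id}/(2K)$, and $\Gamma=0$ otherwise.

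**Lemma F.1** (Maximum Likelihood Pilot)**.** Let Assumptions 3.2 and 3.3 hold. Suppose that, for all $\beta\in\Theta$ and unit $v$, the variable $v^\top S(z;\beta)$ has sub-Gaussian norm at most $K$, and $\mathbb E\log\omega_\beta\ge\|\beta-\beta^*\|^2/K$. Then Condition 3.4 holds with $K$ replaced by an absolute power of $K$.

*Proof.* The centered empirical mean of $\log\rho_\beta$ vanishes at $\beta^*$. Its increments have sub-Gaussian norm at most $C\|\beta-\beta'\|/\sqrt n$. By Dudley's tail inequality [16, Theorem 8.1.6], its supremum over $\|\beta-\beta^*\|\le R$ is at most $CR\sqrt{(d+t)/n}$ with probability at least $1-2e^{-t}$.

If $R/2<\|\Delta\|\le R$, optimality of $\widetilde\beta$ forces this supremum to be at least $R^2/(4K)$. Summing over dyadic $R$ gives $\mathbb P(\|\Delta\|>C\sqrt{(d+t)/n})\le4e^{-t}$.

By (B.1), $\|\mathbb E[\widehat I\,|\,\widetilde\beta]-I\|\le C\|\Delta\|$. Bernstein's inequality on a $1/4$-net of the sphere bounds $\|\widehat I-\mathbb E[\widehat I\,|\,\widetilde\beta]\|$ by $C(\sqrt{(d+t)/n}+(d+t)/n)$ with probability at least $1-2e^{-t}$.

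In both cases of the definition of $\Gamma$, we have $\|\mathrm{Id}-\Gamma I\|\le\min\{C,2K\|\widehat I-I\|\}$. The minimum lets us drop the term $(d+t)/n$. Integrating the tail bound proves the claim. □

**Logistic and ranking policies.** Consider $M$ items with features $\varphi(b,x)\in\mathbb R^d$. Suppose that each $v^\top\varphi(b,x)$ has sub-Gaussian norm at most $K_0\|v\|$. The Plackett–Luce policy draws $k$ distinct items with probability
$$\mu(a\,|\,x;\beta)=\prod_{t=1}^k\frac{\exp(\beta^\top\varphi(a_t,x))}{\sum_{b\notin\{a_1,\dots,a_{t-1}\}}\exp(\beta^\top\varphi(b,x))}.$$
The case $k=1$ contains multinomial logistic regression. The constants below depend only on $K_0$, $M$, the diameter of $\Theta$, and the constant in Assumption 3.2.

Expanding $1/\mu$ shows that $\omega_\beta(z)$ is a convex combination of functions $\exp((\beta-\beta^*)^\top y)$. Each such $y$ satisfies $|v^\top y|\le B(v):=2k\max_b|v^\top\varphi(b,x)|$, and $B(v)$ has sub-Gaussian norm at most $C\|v\|$. Therefore
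$$\|D^j\omega_\beta[v_1,\dots,v_j]\|_8\le\|e^{B(\beta-\beta^*)}\|_{16}\prod_i\|B(v_i)\|_{16j}\le C(C\sqrt j)^j\le j!K^j\qquad\text{for all }j\ge1.$$
The first three derivatives of $\log\omega_\beta$ are cumulants, bounded by $C\prod_iB(v_i)$. Also $\rho_\beta\le e^{B(\beta-\beta^*)}$. This gives the bounds on $\rho_\beta$ and the sub-Gaussian scores.

The function $\beta\mapsto\mathbb E\log\omega_\beta$ is convex and has bounded third derivatives. At $\beta^*$ it has gradient zero and Hessian $I$. It is thus at least $c\|\beta-\beta^*\|^2$ near $\beta^*$, and by convexity on all of $\Theta$, with a smaller $c$.

Under Assumption 3.2, the class is therefore analytic and Lemma F.1 applies. By (3.4), the remainder is $O(d/n^2)$ for $d\le cn$ and large $n$.

**General index policies.** Let $\mu(a\,|\,x;\beta)=f(a,\Phi(x)\beta)$, where $\Phi(x)$ is a matrix and $\|\Phi(x)v\|$ has sub-Gaussian norm at most $K_0\|v\|$. The action space is arbitrary. Suppose that $\|D_t^j\log f(a,t)\|\le j!K_0^j$ for $1\le j\le s$. Then the scores are sub-Gaussian.

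The $j$th Taylor coefficient of $\exp(t/(1-t))$ is at most $e2^j$. Faà di Bruno's formula therefore gives
$$|D^j\omega_\beta[v_1,\dots,v_j]|\le e\,j!\,(2K_0)^je^{K_0\|\Phi(x)(\beta-\beta^*)\|}\prod_i\|\Phi(x)v_i\|,$$
and the same bound holds for $\rho_\beta$. So Assumption 3.3 holds with $K=O(\sqrt s)$.

Under Assumption 3.2 and the quadratic lower bound in Lemma F.1, Theorem 3.6 gives the full reduction for $d=o(n^{s/(s+1)})$. If the derivative bound holds for every $j$, as it does for Student-$t$ location policies, take $s=\lceil2\log n\rceil$ in Theorem 3.5. This gives the full reduction for $d\le n/(\log n)^{c_1}$, where $c_1$ is an absolute constant.
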